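\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\f}{\mathcal{F}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\hJ}{\widehat J}
\newcommand{\hq}{\widehat q}
\newcommand{\hpi}{\widehat{\bm\pi}}
\newcommand{\jb}[1]{\langle #1\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{eg}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Continuous-time Risk-sensitive q-Learning without Growth or Integrability Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
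In continuous-time risk-sensitive reinforcement learning, Jia (2024) identifies the optimal value function and q-function through the martingale property of a process with a quadratic variation penalty. The candidate value function must have derivatives of polynomial growth and satisfy Novikov's condition under every policy. This paper removes both requirements and imposes nothing on the candidate in their place. If the noise is nondegenerate and the running reward grows at most quadratically in the distance induced by the noise, then a local martingale property under one behavior policy, from one initial state, implies optimality. The terminal reward is any continuous function, and the risk sensitivity has either sign. The volatility may be controlled, subject in the risk-averse case to a mild condition on its dependence on the action. An integral test gives the exact growth allowed for the running reward. The characterization is also local and stable: a drift error $\delta$ on a ball of radius $R$ leaves a value error of at most $\delta T+O(e^{-cR^2})$ at positive times, whatever the candidate does outside the ball. Both statements are false for a risk-neutral agent. As an application, the bias caused by a temperature $\lambda$ is shown to be $O(\lambda\log(1/\lambda))$ for compact convex action sets.
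\end{abstract}

{\small\noindent\textbf{\textit{Keywords:}} risk-sensitive control, continuous-time reinforcement learning, q-learning, exponential martingale, Harnack inequality, Widder's theorem}

\section{Introduction}

Continuous-time reinforcement learning (RL) replaces the Hamilton--Jacobi--Bellman (HJB) equation, whose coefficients the agent does not know, by a martingale condition that can be tested on data. The agent proposes a value function and a q-function, evaluates them along observed trajectories, and adjusts them until a certain process has no drift. The method rests on a theorem saying that a pair which passes this test is the optimal one.

For the exponential objective with risk sensitivity $\epsilon\ne0$, this is Theorem 2 of \citet{jia2024}. The test process contains the quadratic variation (QV) of the candidate value function $\hJ$. To conclude optimality, the theorem assumes that the derivatives of $\hJ$ grow polynomially and that
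\begin{equation}\label{eq:novikov}
\E\Big[\exp\Big\{\frac{\epsilon^2}{2}\big\langle\hJ(\cdot,X^{\bm\pi})\big\rangle_T\Big\}\Big]<\infty\quad\text{for every admissible policy }\bm\pi .
\end{equation}
Condition \eqref{eq:novikov} concerns policies that the agent never runs. It also excludes correct answers: a quadratic value function of a Brownian state violates it once the horizon is long enough. The growth condition concerns states that the agent never visits. Moreover, the theorem is exact and global, while a learned pair passes the test only approximately and only on a bounded region.

The primary contribution of this paper is a characterization with no growth or integrability condition on the candidate (Theorem \ref{thm:main}). It holds for nondegenerate noise and running rewards of size at most $\omega(\rho(x))^2$, where $\rho$ measures distance in units of the noise and $\int^\infty\dd y/\omega(y)=\infty$. For bounded volatility, this allows rewards of size $|x|^2\log^2|x|$. For $\epsilon<0$ there is one further condition on the model, which is automatic when the volatility is uncontrolled. The integral test is sharp (Theorem \ref{thm:sharp}). Nondegeneracy cannot be dropped either, and without it I replace \eqref{eq:novikov} by one-sided pointwise bounds with an optimal exponent (Theorem \ref{thm:degenerate}).

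The second contribution is a local and quantitative version (Theorem \ref{thm:local}). Suppose that the drift of the test process is at most $\delta$ on a ball of radius $R$. Then the error of $\hJ(t,x)$ is at most $\delta(T-t)$ plus a term that, for quadratic rewards, has Gaussian decay in $R$. The radius needed depends on the candidate only through the number $\hJ(t,x)-\hJ(0,0)$. Nothing is assumed about its size on the boundary of the ball.

Both results are specific to risk sensitivity. The QV penalty turns the test into an equation for the \emph{positive} function $e^{\epsilon\hJ}$, and a positive solution of a parabolic equation controls its own growth. At $\epsilon=0$ there is no positivity, and both results fail. As a side product, the same estimates address a question left open in Section 2.2 of \citet{jia2024}: whether entropy regularization changes the risk-sensitive value by $O(\lambda\log(1/\lambda))$. Theorem \ref{thm:temperature} gives a positive answer for nondegenerate problems with a compact convex action set and a classical solution.

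\subsection*{Related literature}

The exploratory formulation is due to \citet{wang2020}, and the q-function and its martingale characterization to \citet{jiazhou2023}. The closest work is \citet{jia2024}, from which I take the QV penalty and the reduction of optimality to the martingale property of a stochastic exponential. \citet{xie2025} treats optimized certainty equivalents by enlarging the state. \citet{asero2026} remove the smoothness of the candidate in the risk-neutral problem with uncontrolled volatility. The off-policy characterizations in these two papers keep a polynomial growth condition. Actions sampled on a time grid are analyzed by \citet{joz2025}, and \citet{mou2026} uses ellipticity to obtain statistical guarantees for risk-neutral learning. Risk-neutral rates for a vanishing temperature appear in \citet{tang2022} and \citet{sethi2024}.

For HJB equations with a quadratic gradient term, \citet{dalio2006} prove uniqueness among solutions of quadratic growth. \citet{briand2008} prove uniqueness for convex quadratic backward equations under exponential moments. \citet{barles2021} allow arbitrary growth from above in superquadratic equations with constant diffusion, for solutions and data bounded below.

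Uniqueness with no growth condition is classical for nonnegative solutions of \emph{linear} parabolic equations \citep{widder1944,aronson1968}. The sharp integral test on the potential in that setting is found in \citet{murata1995} and \citet{ishige2001}. I borrow their plan, which is to derive a growth bound from a chain of Harnack inequalities and then to argue in a uniqueness class of the type of \citet{tacklind1936}. The link between true martingales and nonexplosion after a change of measure is also classical \citep{mckean1969}.

The equation here is fully nonlinear, and the main difficulty is the risk-averse case with controlled volatility. Optimality then requires a martingale property under every competing control, and the potential of the associated linear equation contains the Hessian of the unknown candidate. I show that the normalization of the q-function makes this dependence logarithmic. The Hessian estimate of \citet{lin1986}, in the parabolic form of \citet{krylov2012}, then suffices for a pathwise energy bound under the tilted measure. This bound also gives the local theorem.

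\subsection*{Structure of the paper}

Section \ref{sec:setup} sets up the problem, and Section \ref{sec:q} states the characterization and its sharpness. Section \ref{sec:ext} treats bounded regions and degenerate noise. Section \ref{sec:app} gives the application, and Section \ref{sec:disc} discusses what remains open. Counterexamples are constructed in Appendix \ref{app:eg}, and the positive results are proved in Appendix \ref{app:proof}.

\section{Problem Formulation}\label{sec:setup}

For $x\in\R^d$, let $\jb{x}=(1+|x|^2)^{1/2}$. Angle brackets with a time subscript denote QV. The inner product of two matrices is $A\circ B$, and $|A|$ is the Frobenius norm. The symbols $\nabla$ and $\nabla^2$ act on $x$, and $y^{\pm}=\max(\pm y,0)$. For a probability measure $\pi$ on the action set, $\pi[f]$ is the integral of $f$ in the action variable. Along a trajectory, omitted arguments are $(s,X_s)$.

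\subsection{Dynamics and rewards}

Fix $T>0$, a risk sensitivity $\epsilon\neq0$ and a temperature $\lambda>0$. The action set $\A$ is either a finite set with counting measure $\dd a$, or a Borel subset of $\R^m$ with Lebesgue measure $\dd a$ in which every nonempty relatively open set has positive measure. The state follows
\begin{equation}\label{eq:sde}
\dd X_s=b(s,X_s,a_s)\dd s+\sigma(s,X_s,a_s)\dd W_s .
\end{equation}
The running reward is $r(t,x,a)$ and the terminal reward is $h(x)$. Put $\Sigma=\sigma\sigma^\top$ and
\[
\mathcal L^a\varphi=\partial_t\varphi+b\cdot\nabla\varphi+\tfrac12\Sigma\circ\nabla^2\varphi .
\]
The soft maximum of the running reward and its Gibbs density are
\[
\bar r(t,x)=\lambda\log\int_\A e^{r(t,x,a)/\lambda}\dd a,\qquad \bm\pi^r(a|t,x)=e^{(r(t,x,a)-\bar r(t,x))/\lambda}.
\]
The following assumption is in force throughout.

\begin{assumption}\label{ass:basic}
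There is a constant $K\ge1$ such that:
\begin{enumerate}
\item[(i)] $b,\sigma,r,h$ are continuous;
\item[(ii)] $b$ and $\sigma$ are $K$-Lipschitz in $x$, and $|b|+|\sigma|\le K\jb x$;
\item[(iii)] $\bar r$ is bounded on bounded subsets of $[0,T)\times\R^d$.
\end{enumerate}
\end{assumption}

Parts (i) and (ii) are as in \citet{jia2024}. Part (iii) follows from the hypotheses of Theorem 2 there, because the normalized q-function differs from $r$ by a term of polynomial growth in $x$, uniformly in $a$.

\subsection{Reinforcement learning formulation}

A \emph{control} $\pi$ from $(t,x)$ consists of a filtered probability space with a $d$-dimensional Brownian motion $W$, a progressively measurable process $\pi_s$ of probability measures on $\A$, and a continuous adapted process $X$ such that
\begin{equation}\label{eq:relaxed}
\dd X_s=\pi_s[b]\,\dd s+\pi_s[\Sigma]^{1/2}\dd W_s,\qquad X_t=x .
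\end{equation}
It \emph{follows} a feedback policy $\bm\pi$ if $\pi_s=\bm\pi(\cdot|s,X_s)$ for $s<T$. Its total reward is
\[
\xi=\int_t^T\big\{\bar r-\lambda\KL(\pi_s\|\bm\pi^r)\big\}\dd s+h(X_T)\in[-\infty,\infty),
\]
where $\KL$ is the Kullback--Leibler divergence. If $\pi_s$ has a density, the integrand is the usual regularized reward $\pi_s[r-\lambda\log\pi_s]$. The objective and the optimal value function are
\begin{equation}\label{eq:objective}
J(t,x;\pi)=\frac1\epsilon\log\E\big[e^{\epsilon\xi}\big],\qquad J^*(t,x)=\sup_\pi J(t,x;\pi).
\end{equation}
This is the objective of \citet{jia2024} with the action randomization averaged out. The supremum is over all controls, so a policy proved optimal here is also optimal in any smaller admissible class that contains it. When $J^*$ is smooth, the optimal q-function is
\[
q^*=\mathcal L^aJ^*+r+\frac\epsilon2|\sigma^\top\nabla J^*|^2 .
\]

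Data come from \eqref{eq:sde}. An \emph{experiment} is a solution $(X,a)$ of \eqref{eq:sde} from some $(t,x)$, with a progressively measurable action process. The main example is a \emph{sampled} behavior policy: an action is drawn from the policy at each point of a finite time grid and is held until the next point. A family of experiments is \emph{exploring} if, for every nonempty relatively open set in $[0,T)\times\R^d\times\A$, the process $(s,X_s,a_s)$ of some experiment spends positive expected time in that set.

\section{Risk-sensitive q-Learning}\label{sec:q}

\subsection{Candidate pairs and the test process}

\begin{definition}
A candidate pair consists of $\hJ\in C^{1,2}([0,T)\times\R^d)\cap C([0,T]\times\R^d)$ and a continuous function $\hq:[0,T)\times\R^d\times\A\to\R$ such that
\[
\hJ(T,x)=h(x),\qquad\int_\A e^{\hq(t,x,a)/\lambda}\dd a=1 .
\]
Its policy is $\hpi=e^{\hq/\lambda}$, and its defect is
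\[
\Delta=\mathcal L^a\hJ+r+\frac\epsilon2|\sigma^\top\nabla\hJ|^2-\hq .
\]
\end{definition}

A control that follows $\hpi$ exists from every initial condition. Indeed, by Scheff\'e's lemma $\hpi[b]$ and $\hpi[\Sigma]^{1/2}$ are continuous for $t<T$. They grow at most linearly, so \eqref{eq:relaxed} has a weak solution \citep[Chapter 6]{sv1979}. I write $J(t,x;\hpi)$ for the objective of any such control.

The test process of an experiment is
\begin{equation}\label{eq:test}
\hJ(s,X_s)+\int_t^s(r-\hq)(v,X_v,a_v)\dd v+\frac\epsilon2\big\langle\hJ(\cdot,X)\big\rangle_s,\qquad t\le s<T .
\end{equation}

\begin{lemma}\label{lem:data}
If $\Delta\equiv0$, then \eqref{eq:test} is a local martingale in every experiment. If it is a local martingale in every experiment of an exploring family, then $\Delta\equiv0$.

A sampled behavior policy with full support, started from all $(t,x)$, gives an exploring family. If $\Sigma\ge K^{-1}I$, then a single initial state at time $0$ and a single grid suffice.
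\end{lemma}

This lemma is routine, and similar arguments appear in \citet{jiazhou2023} and \citet{asero2026}. The real question is whether $\Delta\equiv0$ implies optimality. For a control from $(t,x)$, define
\begin{equation}\label{eq:Z}
z_s=\epsilon\,\pi_s[\Sigma]^{1/2}\nabla\hJ(s,X_s),\qquad Z_s=\exp\Big\{\int_t^sz_v\cdot\dd W_v-\frac12\int_t^s|z_v|^2\dd v\Big\},\quad s<T .
\end{equation}
Since $Z$ is a positive supermartingale, $Z_T=\lim_{s\uparrow T}Z_s$ exists and $\E[Z_T]\le1$. Call a control \emph{relevant} if $\epsilon<0$, or if $\epsilon>0$ and the control follows $\hpi$.

\begin{lemma}\label{lem:reduction}
Suppose that $\Delta\equiv0$ and that $\E[Z_T]=1$ for every relevant control from every initial condition. Then $\hJ=J^*$, $\hq=q^*$, and every control that follows $\hpi$ is optimal.
\end{lemma}

This is the argument of \citet{jia2024}, where \eqref{eq:novikov} supplies $\E[Z_T]=1$. I show next that the test itself supplies it.

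\subsection{Martingale characterization of the optimal q-function}

Let $\alpha\in[0,1]$ be the growth exponent of the volatility, and set
\[
\rho(x)=1+\int_1^{\jb x}y^{-\alpha}\dd y,\qquad D_R=\{x:\rho(x)\le R\}.
\]
Thus $\rho=\jb x$ when $\alpha=0$, and $\rho=1+\log\jb x$ when $\alpha=1$. A \emph{gauge} is a function $\omega$ on $[1,\infty)$ such that $\omega(1)=1$, $\omega(y)/y$ is nondecreasing and $\omega(y)/y^2$ is nonincreasing. Examples are $y$, $y(1+\log y)$, and $y^{1+\eta}$ for $0<\eta\le1$.

\begin{assumption}\label{ass:main}
For some $\alpha\in[0,1]$, some gauge $\omega$, and all $(t,x,a)\in[0,T)\times\R^d\times\A$:
\begin{enumerate}
\item[(i)] $\Sigma(t,x,a)\le K\jb x^{2\alpha}I$;
\item[(ii)] $\Sigma(t,x,a)\ge K^{-1}\jb x^{2\alpha}I$;
\item[(iii)] $|\bar r(t,x)|\le K\omega(\rho(x))^2$;
\item[(iv)] if $\epsilon<0$, then for every $\eta\in(0,1]$,
\[
\bm\pi^r\big(\{a':|\Sigma(t,x,a')-\Sigma(t,x,a)|\le\eta\}\,\big|\,t,x\big)\ge\eta^Ke^{-K\omega(\rho(x))^2}.
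\]
\end{enumerate}
\end{assumption}

Part (iv) says that no level of volatility is exceedingly rare under $\bm\pi^r$. After enlarging $K$, it holds in each of the following cases.
\begin{itemize}
\item The volatility does not depend on $a$, and $\A$ is arbitrary. The left side is then $1$.
\item $\A$ is finite and $|r|\le K\omega(\rho)^2$. Each action then has mass at least $|\A|^{-1}e^{-2K\omega(\rho)^2/\lambda}$.
\item $\A$ is compact and convex, $|r|\le K\omega(\rho)^2$, and $\Sigma$ is H\"older continuous in $a$ with a constant of polynomial growth in $x$. The same lower bound holds for the density. A ball of radius $\varrho\le1$ centered in $\A$ meets $\A$ in a volume of order $\varrho^m$, and powers of $\jb x\le e^{\rho}$ are absorbed in the exponential.
\end{itemize}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:main} hold with
\begin{equation}\label{eq:osgood}
\int_1^\infty\frac{\dd y}{\omega(y)}=\infty .
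\end{equation}
For every candidate pair $(\hJ,\hq)$, the following are equivalent:
\begin{enumerate}
\item[(i)] \eqref{eq:test} is a local martingale in every experiment of some exploring family;
\item[(ii)] \eqref{eq:test} is a local martingale in every experiment;
\item[(iii)] $\hJ=J^*$ and $\hq=q^*$.
\end{enumerate}
In this case, every control that follows $\hpi=e^{\hq/\lambda}$ is optimal.
\end{theorem}

By Lemma \ref{lem:data}, one sampled behavior policy with full support, run from one initial state, is enough in (i). No bound is imposed on $\hJ$, its derivatives, $\hq$ or $h$, and the finiteness of $J^*$ is part of the conclusion. In analytic terms, the fully nonlinear equation
\[
\log\int_\A\exp\Big\{\frac1\lambda\Big(\mathcal L^aJ+r+\frac\epsilon2|\sigma^\top\nabla J|^2\Big)\Big\}\dd a=0,\qquad J(T,\cdot)=h,
\]
has at most one classical solution.

\begin{eg}\label{eg:novikov}
Take $d=1$, a single action, $b=0$, $\sigma=1$, $r=(1-x^2)/(2\epsilon)$ and $h=-x^2/(2\epsilon)$. The pair $(\hJ,\hq)=(h,0)$ has zero defect, so Theorem \ref{thm:main} identifies it as optimal for every $T$. From $X_0=0$, condition \eqref{eq:novikov} reads $\E\exp\{\frac12\int_0^TW_s^2\dd s\}<\infty$, which fails for $T\ge\pi/2$.
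\end{eg}

\subsection{Sharpness}

Theorem \ref{thm:main} has no risk-neutral counterpart. With a Brownian state and zero rewards, the time reversal of the example of \citet{tychonoff1935} is a nonzero smooth function that vanishes at $T$ and passes the test with $\epsilon=0$. For $\epsilon\ne0$, condition \eqref{eq:osgood} is the exact dividing line.

\begin{theorem}\label{thm:sharp}
Fix $\epsilon\ne0$, $\lambda>0$, $T>0$, $\alpha\in[0,1]$, and a gauge for which \eqref{eq:osgood} fails. There are a one-dimensional model with two actions that satisfies Assumptions \ref{ass:basic} and \ref{ass:main}, and a candidate pair, such that \eqref{eq:test} is a true martingale in every experiment but $\hJ(t,x)\ne J^*(t,x)$ for all $t<T$ and all $x$. The rewards, the pair and the first two derivatives of $\hJ$ have polynomial growth.
\end{theorem}

\section{Extensions}\label{sec:ext}

\subsection{An inexact test on a bounded region}

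The defect is the drift rate of the test process, so a bound on $|\Delta|$ measures how nearly the test is passed. Let $\tau_R=\inf\{s\in[t,T]:\rho(X_s)\ge R\}$, with $\inf\emptyset=\infty$. The part of the objective that is determined by the model on $D_R$ is
\[
J_R(t,x;\pi)=\frac1\epsilon\log\E\big[e^{\epsilon\xi};\ \tau_R>T\big],\qquad J_R^*=\sup_\pi J_R .
\]

\begin{theorem}\label{thm:local}
Let Assumption \ref{ass:main} hold and fix $t_0\in(0,T)$. There is a constant $C$, depending only on $d,K,T,t_0,\epsilon,\lambda$, with the following property. Let a candidate pair satisfy $|\Delta|\le\delta\le1$ on $[0,T)\times D_{R+2}\times\A$. Let $t\in[t_0,T)$, $x\in\R^d$ and $R_0\in[1,R]$ satisfy
\begin{equation}\label{eq:radii}
R_0^2\ge C+\rho(x)^2+|\epsilon|\,|\hJ(t,x)-\hJ(0,0)|,\qquad\int_{R_0}^R\frac{\dd y}{\omega(y)}\ge C .
\end{equation}
Then
\begin{align}
|\hJ(t,x)-J_R^*(t,x)|&\le\delta(T-t)+Ce^{-R_0^2},\label{eq:local value}\\
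J_R^*(t,x)-J_R(t,x;\hpi)&\le2\delta(T-t)+Ce^{-R_0^2}.\label{eq:local policy}
\end{align}
Suppose in addition that \eqref{eq:osgood} holds, that some candidate pair has zero defect, and that \eqref{eq:radii} also holds for $J^*$ in place of $\hJ$. Then both bounds hold with $J^*$ in place of $J_R^*$.
\end{theorem}

For $\omega(y)=y$ and large $R$, one may take $R_0=e^{-C}R$. The last term is then $Ce^{-cR^2}$ with $c=e^{-2C}$. The first term in \eqref{eq:local value} is attained by $\hJ=J^*+\delta(T-t)$. The next example concerns the second term.

\begin{eg}\label{eg:local}
Take $d=1$, a single action, $\sigma=1$ and $b=r=h=0$, so that $J^*=0$. Let $g(s,\cdot)$ be the density of $\mathcal N(0,s)$, and let $w_y(t,x)=g(T-t,x-y)/g(T,y)$. Let $\chi\ge0$ be smooth, equal to $1$ for $|x|\le R+2$ and to $0$ for $|x|\ge R+3$. The candidate $\hJ=\epsilon^{-1}\log(1+\chi w_{R+4})$ has zero defect on $D_{R+2}$, and
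\[
\epsilon\hJ(t,0)=\log\Big(1+\sqrt{\tfrac{T}{T-t}}\,\exp\Big\{-\frac{t(R+4)^2}{2T(T-t)}\Big\}\Big).
\]
Hence the Gaussian order cannot be improved, and $t=0$ must be excluded. For $\epsilon=0$ and a given $t\in(0,T)$, a suitable multiple of $\chi(w_{R+4}-w_{R+5})$ has zero defect on $D_{R+2}$, vanishes at $(0,0)$ and equals $1$ at $(t,0)$, however large $R$ is. So the theorem fails for a risk-neutral agent.
\end{eg}

\subsection{Degenerate noise}

Without Assumption \ref{ass:main}(ii), some condition on the candidate is needed. Pointwise bounds on one side are enough.

\begin{theorem}\label{thm:degenerate}
Let Assumption \ref{ass:main}(i) hold, and let $\omega$ be a gauge satisfying \eqref{eq:osgood}. The conclusions of Theorem \ref{thm:main} hold for every candidate pair such that, for some constant $C$,
\[
\epsilon\hJ\le C\rho\,\omega(\rho)\qquad\text{and}\qquad
\begin{cases}\bar r\le C\omega(\rho)^2&\text{if }\epsilon>0,\\ \hq-r\le C\omega(\rho)^2&\text{if }\epsilon<0.\end{cases}
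\]
\end{theorem}

For bounded volatility and $\omega(y)=y$, the first condition is $\epsilon\hJ\le C\jb x^2$. The exponent $2$ is optimal.

\begin{eg}\label{eg:degenerate}
For every $\eta\in(0,\frac12]$ and $\epsilon\ne0$, there is a one-dimensional model with a single action, $b=0$, bounded $\sigma$ and $h$, and $|r|\le C\jb x^{2\eta}$, which has a candidate with $\Delta\equiv0$ and $0\le\epsilon\hJ\le C\jb x^{2+2\eta}$, but $\hJ\neq J^*$. It is constructed in Appendix \ref{app:degenerate}. This model satisfies every hypothesis of Theorem \ref{thm:main} except Assumption \ref{ass:main}(ii).
\end{eg}

\section{Application: Vanishing Temperature}\label{sec:app}

Write $J^*_\lambda$ for the value \eqref{eq:objective}. Write $J_0^*$ for the value without the entropy term, that is, with $\xi=\int_t^T\pi_s[r]\dd s+h(X_T)$. A solution of the unregularized HJB equation gives a candidate pair with a small defect for the regularized problem, and this leads to a rate.

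\begin{theorem}\label{thm:temperature}
Let $\A\subset\R^m$ be compact and convex with nonempty interior. Let Assumption \ref{ass:main}(i)--(ii) hold, let $|r|\le K\rho^2$, and let $b,\Sigma,r$ be Lipschitz in $a$ with constant $K\jb x^K$. Suppose that $J^0\in C^{1,2}([0,T)\times\R^d)\cap C([0,T]\times\R^d)$ solves
\[
\max_{a\in\A}\Big\{\mathcal L^aJ^0+r+\frac\epsilon2|\sigma^\top\nabla J^0|^2\Big\}=0,\qquad J^0(T,\cdot)=h .
\]
Then for each $(t,x)\in(0,T)\times\R^d$ we have $J^0(t,x)=J_0^*(t,x)$, and there are $C,\lambda_0>0$ such that
\[
-m(T-t)\lambda\log\frac1\lambda-C\lambda\ \le\ J^*_\lambda(t,x)-J_0^*(t,x)\ \le\ \lambda(T-t)\log|\A|,\qquad0<\lambda\le\lambda_0 .
\]
\end{theorem}

Here $|\A|$ is the volume of $\A$, and no growth condition is imposed on $J^0$. The constant $m(T-t)$ is optimal. For $\A=[0,1]^m$, $r=-\sum_ia_i$ and $h=0$, we have $J_0^*=0$ and $J_\lambda^*=m(T-t)\lambda\log\{\lambda(1-e^{-1/\lambda})\}$.

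\section{Discussions}\label{sec:disc}

The QV penalty encodes the attitude of the agent towards risk, and it also rules out spurious solutions of the martingale test. Under Assumption \ref{ass:main} and \eqref{eq:osgood}, the agent may use any smooth class of approximators and need not restrict how they extrapolate beyond the data. The price is a set of conditions on the model that \citet{jia2024} does not impose. Theorem \ref{thm:sharp} and Example \ref{eg:degenerate} show that the growth restriction and the nondegeneracy cannot be dropped. I do not know whether Assumption \ref{ass:main}(iv) can be.

Several questions remain. The results identify a classical solution but do not construct one. As in the general theory of \citet{jia2024}, the coefficients are bounded in the action, which leaves out the unconstrained Merton and linear-quadratic problems. Finally, Theorem \ref{thm:local} measures the defect in the supremum norm. A version with an averaged defect would be a natural step towards sample complexity bounds.

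\appendix

\section{Construction of the Counterexamples}\label{app:eg}

\subsection{Rewards above the threshold: proof of Theorem \ref{thm:sharp}}

Take $\A=\{-1,1\}$, $\sigma=\jb x^\alpha$ and $b=a\sigma+\frac12\sigma\sigma'$. Let $\zeta(x)=\int_0^x\jb y^{-\alpha}\dd y$, so that $|\zeta|\le\rho$. Under any control, It\^o's formula gives $\dd\zeta(X_s)=\pi_s[a]\dd s+\dd W_s$. Put
\[
\psi(y)=\int_{y-1}^y\omega(v\vee1)\dd v .
\]
Then $1\le\psi(y)\le\omega(y\vee1)$, $0\le\psi'(y)\le\omega(y\vee1)$, and $\int_0^\infty\dd y/\psi(y)<\infty$. With $\psi$ and $\psi'$ evaluated at $\zeta(x)$, define
\[
\hJ=h=\frac1\epsilon\int_0^{\zeta(x)}\psi(y)\dd y,\qquad
\hq=\frac{a\psi}{\epsilon}-\lambda\log\Big(2\cosh\frac{\psi}{\epsilon\lambda}\Big),\qquad
r=-\frac{\psi'+\psi^2}{2\epsilon}-\lambda\log\Big(2\cosh\frac{\psi}{\epsilon\lambda}\Big).
\]
Direct substitution gives $\Delta\equiv0$. Both assumptions hold, since $|r|\le C\omega(\rho)^2$ and $\sigma$ does not depend on $a$. These functions and the first two derivatives of $\hJ$ have polynomial growth. Hence \eqref{eq:test} is a true martingale in every experiment.

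Fix $(t,x)$ with $t<T$ and any control. Here $z_s=\psi(\zeta(X_s))$. Let $\theta_n$ be the first time that $\zeta(X)\ge n$. The process $z$ is bounded before $\theta_n$. So $\dd\q_n=Z_{\theta_n\wedge T}\dd\p$ is a probability measure, under which $\widetilde W_s=W_s-W_t-\int_t^{s\wedge\theta_n}z_v\dd v$ is a Brownian motion.

Let $t'=(t+T)/2$, and choose $M$ with $\int_M^\infty\dd y/\psi(y)<T-t'$. The event
\[
\big\{\widetilde W_s\ge M+T-\zeta(x)\text{ for all }s\in[t',T]\big\}
\]
has a $\q_n$-probability $p>0$ that depends neither on $n$ nor on the control. Suppose that it occurs and $\theta_n>T$. Then for $s\in[t',T]$,
\[
\zeta(X_s)\ge y(s):=M+\int_{t'}^s\psi(\zeta(X_v))\dd v .
\]
Thus $y'\ge\psi(y)$, which gives $T-t'\le\int_M^\infty\dd y/\psi(y)$, a contradiction. Therefore $\E[Z_T;\theta_n>T]=\q_n(\theta_n>T)\le1-p$. Letting $n\to\infty$ yields $\E[Z_T]\le1-p$.

Now use identity \eqref{eq:reward identity} below. If $\epsilon>0$, it gives $J^*\le\hJ+\epsilon^{-1}\log(1-p)<\hJ$ at $(t,x)$. If $\epsilon<0$, it gives $J^*\ge J(\cdot;\hpi)\ge\hJ+\epsilon^{-1}\log(1-p)>\hJ$. \qed

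\subsection{Degenerate noise: Example \ref{eg:degenerate}}\label{app:degenerate}

Write $v=\jb x$ and $y=(T-t)v^\eta$, and set
\[
\Phi=v^{2+\eta}(y-1),\qquad k(y)=(2+2\eta)y-(2+\eta).
\]
Since $k(1)>0$, we can choose $0<y_1<y_2<1$ with $k(y_1)>0$. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ below $y_1$ and to $1$ above $y_2$. Set $\sigma=\sqrt2\chi(y)/k(y)$, read as $0$ for $y\le y_1$. Then $(1+y)\sigma$ and $y\,\dd\sigma/\dd y$ are bounded, so $\sigma$ is bounded and Lipschitz in $x$.

We have $\partial_t\Phi=-v^{2+2\eta}$ and $\partial_x\Phi=v^{1+\eta}k(y)x/v$. Hence
\[
\partial_t\Phi+\tfrac12\sigma^2(\partial_x\Phi)^2=-(1-\chi^2)v^{2+2\eta}-\chi^2v^{2\eta},\qquad\sigma^2|\partial_x^2\Phi|\le Cv^\eta .
\]
Where $\chi\ne1$, we have $e^\Phi\le\exp\{-(1-y_2)v^{2+\eta}\}$. So for $u=1+e^\Phi$, the function
\[
r=-\frac{\partial_tu+\frac12\sigma^2\partial_x^2u}{\epsilon u}
\]
satisfies $|r|\le Cv^{2\eta}$. Put $\hJ=\epsilon^{-1}\log u$, $\hq=0$ and $h=\hJ(T,\cdot)$. Then $\Delta\equiv0$ and $0\le\epsilon h\le\log2$. The state is a martingale with bounded volatility and $|r|\le C\jb x$, so $\epsilon J^*\le C\jb x$. On the other hand, for $t<T$ we have $\epsilon\hJ\ge\Phi\sim(T-t)|x|^{2+2\eta}$ as $|x|\to\infty$. Thus $\hJ\ne J^*$.

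\section{Proof of Statements}\label{app:proof}

Given $\hJ$, I use the notation
\[
Y=\epsilon\big(\hJ-\hJ(0,0)\big),\qquad u=e^Y,\qquad c(t,x,a)=-\frac{\mathcal L^au}{u},\qquad\Gamma=|\nabla u|+|\nabla^2u| .
\]
The function $c$ is bounded in $a$, locally uniformly on $[0,T)\times\R^d$. For a candidate pair,
\begin{equation}\label{eq:c}
c=\epsilon(r-\hq-\Delta).
\end{equation}
Along a control, write $Y_s=Y(s,X_s)$. It\^o's formula gives
\begin{equation}\label{eq:logZ}
\log Z_s=Y_s-Y_t+\int_t^s\pi_v[c]\dd v,\qquad s<T .
\end{equation}

\subsection{Proof of Lemma \ref{lem:data}}

By It\^o's formula, \eqref{eq:test} is the sum of $\int_t^s\Delta(v,X_v,a_v)\dd v$ and a continuous local martingale. So it is a local martingale if and only if $\Delta(s,X_s,a_s)=0$ for $\dd s\otimes\dd\p$-almost every point. The set $\{\Delta\ne0\}$ is open, which proves the first two claims.

A nonempty relatively open set contains a nonempty product $(s',s'')\times B\times U$ of relatively open sets. Start the experiment in $(s',s'')\times B$. The first action lies in $U$ with positive probability, and the path stays in $B$ for a positive time. This proves the third claim.

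For the last claim, shrink $(s',s'')$ so that it lies in one cell of the grid. The action on that cell lies in $U$ with positive probability. Given this action and the past, $X$ is a nondegenerate diffusion with Lipschitz coefficients on the cell. By the support theorem \citep{sv1972}, the conditional law of $X_s$ charges every nonempty open set, for each $s\in(s',s'')$. \qed

\subsection{Proof of Lemma \ref{lem:reduction}}

We derive an identity that also allows a nonzero defect. Suppose that $\Delta$ is bounded on $[0,T']\times D_R\times\A$ for each $T'<T$. By \eqref{eq:c}, so is $\lambda\log(\hpi/\bm\pi^r)=\bar r-c/\epsilon-\Delta$. Hence on $[0,T)\times D_R$, for every probability measure $\pi$ on $\A$,
\begin{equation}\label{eq:KL}
\bar r-\lambda\KL(\pi\|\bm\pi^r)=\frac1\epsilon\pi[c]+\pi[\Delta]-\lambda\KL(\pi\|\hpi).
\end{equation}
Integrate along a control, use \eqref{eq:logZ}, and use the continuity of $\hJ$ at $T$. On $\{\tau_R>T\}$ this gives
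\begin{equation}\label{eq:reward identity}
\xi=\hJ(t,x)+\lim_{s\uparrow T}\Big[\frac1\epsilon\log Z_s+\int_t^s\big\{\pi_v[\Delta]-\lambda\KL(\pi_v\|\hpi)\big\}\dd v\Big].
\end{equation}

If $\Delta\equiv0$, then $R$ is arbitrary and \eqref{eq:reward identity} holds almost surely. For $\epsilon>0$ it gives $e^{\epsilon\xi}\le e^{\epsilon\hJ(t,x)}Z_T$, and $\E[Z_T]\le1$. For $\epsilon<0$ it gives the reverse inequality, and $\E[Z_T]=1$ by hypothesis. In both cases $J(t,x;\pi)\le\hJ(t,x)$. Equality holds for a control that follows $\hpi$. Thus $\hJ=J^*$, and $\hq=q^*$ because $\Delta\equiv0$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

The proof has three stages. Stage 1 bounds the candidate and its derivatives. Stage 2 shows that the state stays in a ball with high probability under the measure tilted by $Z$. Stage 3 checks the hypotheses of the first two. In these stages, a control may have a bounded $\f_t$-measurable initial state.

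The following facts come directly from the definitions:
\begin{gather*}
y\le\omega(y)\le y^2,\qquad2\omega(y)\le\omega(2y)\le4\omega(y),\\
\max\Big\{\jb x^{1-\alpha},\ \log\jb x,\ \int_0^{|x|}\jb y^{-\alpha}\dd y\Big\}\le\rho(x),\qquad|\nabla\rho|\le\jb x^{-\alpha},\qquad|\nabla^2\rho|\le C(d)\jb x^{-1-\alpha}.
\end{gather*}
Moreover,
\begin{equation}\label{eq:near}
|x'-x|\le\tfrac12\jb x^\alpha\quad\Longrightarrow\quad\tfrac12\jb x\le\jb{x'}\le\tfrac32\jb x\ \text{ and }\ |\rho(x')-\rho(x)|\le1 .
\end{equation}
For a Borel function $F(s,x)\ge0$, put
\[
\Lambda=\rho\,\omega(\rho)+\log\frac T{T-s}\ \ge1,\qquad H=\Lambda+Y^-+\log(1+F).
\]

We use three published estimates. For the first two, let $B_\varrho$ be the closed ball of radius $\varrho$ about the origin, and let $\mathcal Q=[0,3]\times B_2$. Let $v\in C^{1,2}(\mathcal Q)$ be a positive solution of
\[
\partial_sv+\tfrac12A\circ\nabla^2v+\beta\cdot\nabla v+\beta_0v=0,
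\]
with Borel coefficients such that $\kappa^{-1}I\le A\le\kappa I$ and $|\beta|+|\beta_0|\le\kappa$. There are $N$ and $\gamma\in(0,1]$, depending only on $d$ and $\kappa$, such that
\begin{align}
\sup_{[1,2]\times B_1}v&\le Nv(0,0),\label{eq:harnack}\\
\int_{[1,2]\times B_1}\big(|\nabla v|+|\nabla^2v|\big)^\gamma\dd s\,\dd x&\le N\sup_{\mathcal Q}v^\gamma .\label{eq:lin}
\end{align}
The first is the Harnack inequality of \citet{ks1981}, with time reversed. The second is from \citet{krylov2012}, with $-\beta_0v$ treated as the right-hand side of the equation.

The third estimate is Lemma 5.1 of \citet{krylov1987}; see also Lemma 4.1 of \citet{krylov2021}. For an It\^o process with drift $\beta_s$ and covariance rate $A_s$, and a Borel function $f\ge0$,
\begin{equation}\label{eq:krylov}
\E\int_t^T(\det A_s)^{\frac1{d+1}}f(s,X_s)\dd s\le N(d)\Big[\Big(\E\int_t^T|\beta_s|\dd s\Big)^2+\E\int_t^T\operatorname{tr}A_s\,\dd s\Big]^{\frac d{2d+2}}\|f\|_{L^{d+1}} .
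\end{equation}

\subsubsection{Stage 1: Bounds on the candidate}

\begin{lemma}\label{lem:apriori}
Let Assumption \ref{ass:main}(i)--(ii) hold, and let $t_0\in(0,T)$ and $R\ge1$. Suppose that a Borel probability kernel $\bar{\bm\pi}(\dd a|s,x)$ satisfies
\begin{equation}\label{eq:linear}
|\bar{\bm\pi}[c]|\le K_1\omega(\rho)^2\quad\text{on }[0,T)\times D_{R+2}.
\end{equation}
There are constants $\gamma,C_1,C$, depending only on $d,K,K_1,T,t_0$, such that with
\[
F=\big[(1+\Gamma)^\gamma e^{-C_1\Lambda}\big]^{1/(d+1)}
\]
the following hold.
\begin{enumerate}
\item[(i)] $Y\le C\Lambda$ on $[t_0/2,T)\times D_{R+1}$.
\item[(ii)] $\log(1+\Gamma/u)\le CH$.
\item[(iii)] $\E\int_t^{\tau_R\wedge T}F\,\dd s\le Ce^{R_0}$ for every control with $t\ge t_0$ and $\rho(X_t)\le R_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the definition of $c$, the function $u$ solves the linear equation
\[
\partial_su+\tfrac12\bar{\bm\pi}[\Sigma]\circ\nabla^2u+\bar{\bm\pi}[b]\cdot\nabla u+\bar{\bm\pi}[c]u=0 .
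\]
Let $x\in D_{R+1}$, $0<\ell\le1/(4\omega(\rho(x)))$, $s\ge0$ and $s+3\ell^2<T$. On $\mathcal Q$, define
\begin{equation}\label{eq:scaling}
v(s',y)=u\big(s+\ell^2s',\ x+\ell\jb x^\alpha y\big).
\end{equation}
Its equation has coefficients $\jb x^{-2\alpha}\bar{\bm\pi}[\Sigma]$, $\ell\jb x^{-\alpha}\bar{\bm\pi}[b]$ and $\ell^2\bar{\bm\pi}[c]$. By \eqref{eq:near}, \eqref{eq:linear} and $\ell\jb x^{1-\alpha}\le\ell\rho(x)\le1$, they satisfy the conditions for \eqref{eq:harnack} and \eqref{eq:lin}, with $\kappa$ depending only on $K$ and $K_1$. In particular,
\begin{equation}\label{eq:step}
Y(s+\ell^2,x')\le Y(s,x)+C\qquad\text{if }|x'-x|\le\ell\jb x^\alpha .
\end{equation}

(i) First keep $x\in D_{R+1}$ fixed and go from time $s_1$ to time $s_2<T$. At the current time $s$, apply \eqref{eq:step} with
\[
\ell^2=\min\big\{(4\omega(\rho(x)))^{-2},\ (T-s)/4,\ s_2-s\big\}.
\]
The first value is used at most $16\omega(\rho(x))^2(s_2-s_1)$ times. The second is used at most $\log_{4/3}\frac T{T-s_2}$ times, and the third at most once. Hence
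\begin{equation}\label{eq:wait}
Y(s_2,x)\le Y(s_1,x)+C\Big[1+\omega(\rho(x))^2(s_2-s_1)+\log\frac T{T-s_2}\Big].
\end{equation}

Now let $(s,x)\in[t_0/2,T)\times D_{R+1}$. Put $\rho=\rho(x)$, $\eta=\min\{1/4,t_0/10\}$ and $\ell=\eta/\omega(\rho)$. Walk along the segment from $x_0=0$ to $x_k=x$ in steps of length $\ell\jb{x_j}^\alpha$, where the last step may be shorter. By \eqref{eq:near}, each full step increases $\int_0^{|x_j|}\jb y^{-\alpha}\dd y$ by at least $\ell/2$. So $k\le3\rho/\ell$, and $(k+3)\ell^2\le4\eta<s$.

Start from $Y(0,0)=0$ and apply \eqref{eq:wait} at the origin up to time $s-(k+3)\ell^2$. Then apply \eqref{eq:step} $k$ times along the walk. Finally apply \eqref{eq:wait} at $x$ from $s-3\ell^2$ to $s$. This gives $Y(s,x)\le C(1+k+\log\frac T{T-s})\le C\Lambda(s,x)$.

(iii) For integers $i\ge1$ and $j\ge0$, let
\[
\mathcal B_{ij}=\big\{(s,x)\in[t_0,T)\times D_R:\ i\le\rho(x)<i+1,\ \ 2^{-j-1}T<T-s\le2^{-j}T\big\},
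\]
and take $\ell=\eta2^{-j/2}/\omega(i+1)$. We have $|x|\le e^{i+1}$ on $\mathcal B_{ij}$, and $1/\ell\le e^{C(i+j)}$. So $\mathcal B_{ij}$ is covered by at most $e^{C(i+j)}$ cylinders
\[
[s,s+\ell^2]\times\big(x+\ell\jb x^\alpha B_1\big),\qquad(s,x)\in\mathcal B_{ij}.
\]
For each of them, use \eqref{eq:scaling} with base point $(s-\ell^2,x)$. The image of $\mathcal Q$ lies in $[t_0/2,T-2^{-j-2}T]\times(D_{R+1}\cap D_{i+2})$. On this set, (i) gives $u\le e^{C(i\omega(i)+j)}$. The scaling factors are at most $e^{C(i+j)}$, so \eqref{eq:lin} yields
\[
\int_{\mathcal B_{ij}}(1+\Gamma)^\gamma\dd s\,\dd x\le e^{C(i\omega(i)+j)} .
\]
On $\mathcal B_{ij}$ we have $\Lambda\ge i\omega(i)+j\log2$. For $C_1$ large enough, it follows that $\int_{\mathcal B_{ij}}F^{d+1}\le e^{-i-j}$. Hence $\|F\|_{L^{d+1}([t_0,T)\times D_R)}\le C$.

Linear growth of the coefficients gives $\sup_s\E\jb{X_s}^2\le Ce^{2R_0}$, and $\det\pi_s[\Sigma]\ge K^{-d}$. Apply \eqref{eq:krylov} to $F\mathbf 1_{[t_0,T)\times D_R}$ to obtain (iii).

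(ii) We have $\log(1+\Gamma/u)\le\log(1+\Gamma)+Y^-$ and $\gamma\log(1+\Gamma)=(d+1)\log F+C_1\Lambda$.
\end{proof}

\subsubsection{Stage 2: Confinement under the tilted measure}

\begin{lemma}\label{lem:confine}
Let Assumption \ref{ass:main}(i) hold, and let $C_0\ge1$. There is a constant $C$, depending only on $C_0,d,K,T$, with the following property. Let $1\le R_0<R$, and let a control on $[t,T]$ and a Borel function $F\ge0$ satisfy:
\begin{enumerate}
\item[(a)] $\rho(X_t)\le R_0$ and $Y_t\ge-R_0^2$;
\item[(b)] $Y_s\le C_0\Lambda$ and $\pi_s[c]\le\frac18|z_s|^2+C_0(\omega(\rho)^2+H)$ for $s<\tau_R\wedge T$;
\item[(c)] $\E\int_t^{\tau_R\wedge T}F\,\dd s\le C_0e^{R_0}$.
\end{enumerate}
If $\int_{R_0}^R\dd y/\omega(y)\ge C$, then
\[
\E\Big[Z_T;\ \tau_R>T,\ \int_t^TH\,\dd s\le C\omega(R)^2\Big]\ge1-Ce^{-R_0^2}.
\]
\end{lemma}

\begin{proof}
Put $L=R_0^2$ and $V_s=\int_t^s|z_v|^2\dd v$. Let $\tau=T\wedge\tau_R\wedge\inf\{s:V_s\ge n\}$, where $n$ is chosen below. No constant will depend on $n$. Since $V_\tau\le n$, the measure $\dd\q=Z_\tau\dd\p$ is a probability measure, and $\widetilde W_s=W_s-\int_t^{s\wedge\tau}z_v\dd v$ is a $\q$-Brownian motion. Define
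\[
M_s=\int_t^{s\wedge\tau}z_v\cdot\dd\widetilde W_v,\qquad N_s=\int_t^{s\wedge\tau}\big(\pi_v[\Sigma]^{1/2}\nabla\rho\big)\cdot\dd\widetilde W_v .
\]
Then $\log Z_s=M_s+\frac12V_s$ for $s\le\tau$, and $\langle N\rangle_T\le KT$.

\emph{A good event.} Let $G$ be the event on which
\[
|M_s|\le\tfrac18V_s+4L\ \text{ and }\ |N_s|\le\sqrt{2KT}R_0\ \text{ for all }s\le\tau,\qquad\int_t^\tau\frac F{Z_s}\dd s\le e^{2L}.
\]
By the maximal inequality for exponential supermartingales, each of the first two conditions fails with $\q$-probability at most $2e^{-L}$. By (c),
\[
\E^\q\int_t^\tau\frac F{Z_s}\dd s=\E\int_t^\tau F\,\dd s\le C_0e^L .
\]
Markov's inequality now gives $\q(G)\ge1-(4+C_0)e^{-L}$. From here on we argue pathwise on $G$.

\emph{An energy bound.} For $s\le\tau$ we have $\frac38V_s-4L\le\log Z_s\le V_s+4L$. Also
\[
\log(1+F)\le(\log Z_s)^++\log(1+F/Z_s)\le(\log Z_s)^++2L+e^{-2L}F/Z_s .
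\]
Together with $\rho\omega(\rho)\le\omega(\rho)^2$ and $\int_0^T\log\frac T{T-s}\dd s=T$, this gives
\begin{equation}\label{eq:intH}
\int_t^sH\,\dd v\le CL+\int_t^s\big\{\omega(\rho)^2+V_v+Y_v^-\big\}\dd v .
\end{equation}
Insert (a), (b) and \eqref{eq:intH} in \eqref{eq:logZ}. For $s<\tau$ we get
\[
\tfrac14V_s+Y_s^-\le Y_s^++CL+C\int_t^s\big\{\omega(\rho)^2+V_v+Y_v^-\big\}\dd v .
\]
By Gronwall's inequality,
\begin{equation}\label{eq:energy}
V_s+Y_s^-\le C\Big[L+\sup_{t\le v\le s}Y_v^++\int_t^s\omega(\rho)^2\dd v\Big],\qquad s<\tau .
\end{equation}
The function $Y$ is continuous on the compact set $[0,T]\times D_R$. So the right side is at most a deterministic number that does not depend on $n$. Choose $n$ larger than this number. Then $\tau=T\wedge\tau_R$ on $G$.

\emph{The state does not leave $D_R$.} Suppose that $\tau_R\le T$. Let $R_k=2^kR_0$ and $\omega_k=\omega(R_k)$ for $0\le k\le\bar k$, where $R_{\bar k}\le R<2R_{\bar k}$. Put
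\[
\theta_k=\tau_{R_k},\qquad\theta_{-1}=t,\qquad\ell_k=\theta_k-\theta_{k-1},\qquad S_k=\sum_{j=0}^k\omega_j^2\ell_j .
\]
Then $\sum_k\ell_k\le T$. Since $L\le R_k\omega_k$, the bound \eqref{eq:energy} and (b) give
\[
V_s\le C\Big[R_k\omega_k+S_k+\log\frac T{T-s}\Big],\qquad s<\theta_k .
\]
Let $k\ge1$. Split $[\theta_{k-1},\theta_k)$ at the times $\theta_k-2^{-j}\ell_k$ for $j\ge1$. The $j$th of these times is at least $2^{-j}\ell_k$ away from $T$. The Cauchy--Schwarz inequality on each piece gives
\[
\int_{\theta_{k-1}}^{\theta_k}|z_s|\dd s\le C\sum_{j\ge1}(2^{-j}\ell_k)^{1/2}\Big(R_k\omega_k+S_k+j+\log\frac T{\ell_k}\Big)^{1/2}\le C\sqrt{\ell_k(R_k\omega_k+S_k)}+C .
\]
Under $\q$, the process $\rho(X_s)$ has martingale part $N$ and drift at most $C(\rho+|z_s|)$, up to time $\tau$. It increases by $R_k/2$ between $\theta_{k-1}$ and $\theta_k$. Therefore
\[
R_k/2\le CR_0+CR_k\ell_k+C\sqrt{\ell_k(R_k\omega_k+S_k)} .
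\]
Put $\vartheta_k=S_k/(R_k\omega_k)$. Then $\ell_k\le S_k/\omega_k^2=\vartheta_kR_k/\omega_k\le\vartheta_k$. Dividing the last display by $R_k$ gives
\[
\tfrac12\le C2^{-k}+C\vartheta_k+C\sqrt{\vartheta_k(1+\vartheta_k)} .
\]
So there is a constant $k_0\ge1$ such that $\vartheta_k\ge1/C$ for $k_0\le k\le\bar k$. For these $k$, the inequality $\omega_j\le2^{j-k}\omega_k$ yields
\[
\frac{R_k}{\omega_k}\le C\frac{S_k}{\omega_k^2}\le C\sum_{j=0}^k4^{j-k}\ell_j .
\]
Summing over $k$, and using $R_k/\omega_k\le1$ for $k<k_0$, we obtain
\[
\int_{R_0}^R\frac{\dd y}{\omega(y)}\le\sum_{k=0}^{\bar k}\frac{R_k}{\omega_k}\le k_0+CT .
\]
This is a contradiction if the constant in the statement exceeds $k_0+CT$.

\emph{Conclusion.} On $G$ we therefore have $\tau=T<\tau_R$ and $Z_\tau=Z_T$. Moreover, \eqref{eq:energy} and (b) give $V_s+Y_s^-\le C[\omega(R)^2+\log\frac T{T-s}]$. So $\int_t^TH\dd s\le C\omega(R)^2$ by \eqref{eq:intH}. The expectation in the statement is thus at least $\E[Z_\tau;G]=\q(G)$.
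\end{proof}

\subsubsection{Stage 3: Consequences of the normalization}

\begin{lemma}\label{lem:mass}
Let Assumption \ref{ass:main} hold and fix $t_0\in(0,T)$. There is a constant $C$, depending only on $d,K,T,t_0,\epsilon,\lambda$, with the following property. Let a candidate pair satisfy $|\Delta|\le1$ on $[0,T)\times D_{R+2}\times\A$, and let $R_0\ge1$ satisfy $\int_{R_0}^R\dd y/\omega(y)\ge C$. Then
\[
\E[Z_T;\tau_R>T]\ge1-Ce^{-R_0^2}
\]
for every relevant control with $t\ge t_0$, $\rho(X_t)\le R_0$ and $Y_t\ge-R_0^2$.
\end{lemma}

\begin{proof}
Work at a point of $[0,T)\times D_{R+2}$, and put $f=-c/(\epsilon\lambda)$. By \eqref{eq:c}, the normalization of $\hq$ reads $\bm\pi^r[e^{f-\Delta/\lambda}]=e^{-\bar r/\lambda}$. Hence
\begin{equation}\label{eq:normal}
\big|\log\bm\pi^r[e^f]\big|\le(|\bar r|+1)/\lambda\le C\omega(\rho)^2 .
\end{equation}
For $\theta\in[0,1]$, let $\bm\pi_\theta$ be the probability density proportional to $e^{\theta f}\bm\pi^r$, and let $\bar{\bm\pi}=\int_0^1\bm\pi_\theta\dd\theta$. Since $\frac{\dd}{\dd\theta}\log\bm\pi^r[e^{\theta f}]=\bm\pi_\theta[f]$, we have $\bar{\bm\pi}[f]=\log\bm\pi^r[e^f]$. Thus \eqref{eq:normal} implies \eqref{eq:linear}, and Lemma \ref{lem:apriori} applies. To use Lemma \ref{lem:confine}, it remains to check the bound on $\pi_s[c]$ in (b).

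If $\epsilon>0$, the control follows $\hpi$. Then \eqref{eq:KL} gives $\hpi[c]\le\epsilon(\bar r+1)\le C\omega(\rho)^2$.

If $\epsilon<0$, then $f=c/(|\epsilon|\lambda)$. Fix $a\in\A$, and let $U$ be the set in Assumption \ref{ass:main}(iv) with $\eta=(1+\Gamma/u)^{-1}$. For $a'\in U$,
\[
|c(a')-c(a)|\le2K\jb x|\nabla Y|+\frac{\eta|\nabla^2u|}{2u}\le2K\jb x|\nabla Y|+1 .
\]
Restrict the integral in \eqref{eq:normal} to $U$, and use the lower bound on $\bm\pi^r(U)$. This gives
\[
c(a)\le2K\jb x|\nabla Y|+C\omega(\rho)^2+C\log(1+\Gamma/u)\qquad\text{for every }a\in\A .
\]
The last term is at most $CH$, by Lemma \ref{lem:apriori}(ii). Along any control, $|z_s|\ge K^{-1/2}\jb{X_s}^\alpha|\nabla Y|$. So the first term is at most $C\rho|z_s|\le\frac18|z_s|^2+C\omega(\rho)^2$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:data}, each of (i) and (ii) is equivalent to $\Delta\equiv0$. Statement (iii) implies $\Delta\equiv0$ by the definition of $q^*$. Suppose now that $\Delta\equiv0$. By Lemma \ref{lem:reduction}, it is enough to prove $\E[Z_T]=1$ for every relevant control.

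Let the control start at $t>0$ from a bounded initial state, and take $t_0=t$. The conditions on the initial state in Lemma \ref{lem:mass} hold for all large $R_0$. By \eqref{eq:osgood}, a suitable $R$ exists for each such $R_0$. Hence $\E[Z_T]\ge1-Ce^{-R_0^2}$, and letting $R_0\to\infty$ gives $\E[Z_T]=1$.

Let the control start at $t=0$. Fix $s\in(0,T)$ and an event $A_n=\{|X_s|\le n\}$ of positive probability. Change the measure by the $\f_s$-measurable density $Z_s\mathbf 1_{A_n}/\E[Z_s;A_n]$. Under the new measure, the restriction of the control to $[s,T]$ is a relevant control with a bounded initial state, and its exponential \eqref{eq:Z} is $Z/Z_s$. The previous paragraph gives $\E[Z_T;A_n]=\E[Z_s;A_n]$. Letting $n\to\infty$ gives $\E[Z_T]=\E[Z_s]$. As $s\downarrow0$, Fatou's lemma gives $\E[Z_T]\ge1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}

By Lemma \ref{lem:mass}, every relevant control from $(t,x)$ satisfies $\E[Z_T;\tau_R>T]\ge1-p$, where $p=C'e^{-R_0^2}$ and $C'$ is the constant of that lemma. If the constant in \eqref{eq:radii} is large enough, then $p\le\frac12$, and so $-\log(1-p)\le2p$. Every control satisfies $\E[Z_T;\tau_R>T]\le1$. By \eqref{eq:reward identity},
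\begin{align*}
J_R(t,x;\pi)&\le\hJ(t,x)+\delta(T-t)+\tfrac1\epsilon\log\E[Z_T;\tau_R>T]&&\text{for every control},\\
J_R(t,x;\pi)&\ge\hJ(t,x)-\delta(T-t)+\tfrac1\epsilon\log\E[Z_T;\tau_R>T]&&\text{if $\pi$ follows }\hpi .
\end{align*}
In the first line, the last term is at most $0$ if $\epsilon>0$, and at most $2p/|\epsilon|$ if $\epsilon<0$. In the second line it is at least $-2p/|\epsilon|$. This proves \eqref{eq:local value} and \eqref{eq:local policy}.

For the last claim, Theorem \ref{thm:main} shows that the pair with zero defect is $(J^*,q^*)$. Applying \eqref{eq:local value} to this pair gives $|J^*(t,x)-J_R^*(t,x)|\le Ce^{-R_0^2}$. Enlarging $C$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:degenerate}}

As in the proof of Theorem \ref{thm:main}, it is enough to show that $\Delta\equiv0$ implies $\E[Z_T]=1$ for every relevant control. We apply Lemma \ref{lem:confine} with $F=0$. The bound $Y\le C_0\Lambda$ follows from the hypothesis on $\hJ$. If $\epsilon>0$, then $\hpi[c]\le\epsilon\bar r$ by \eqref{eq:KL}. If $\epsilon<0$, then $c=|\epsilon|(\hq-r)$ by \eqref{eq:c}. So (b) holds in both cases, with $C_0$ independent of $R$. Let $R_0\to\infty$, choosing $R$ by \eqref{eq:osgood}. \qed

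\subsection{Proof of Theorem \ref{thm:temperature}}

Fix $(t,x)$ with $t>0$, and take $t_0=t$, $\omega(y)=y$ and $\hJ=J^0$. All constants below are independent of $\lambda\in(0,1]$. Put
\[
q^0=\mathcal L^aJ^0+r+\frac\epsilon2|\sigma^\top\nabla J^0|^2\le0,\qquad\text{so that }c=\epsilon(r-q^0).
\]
Let $\bar{\bm\pi}$ be the point mass at a Borel maximizer of $q^0$. Then $|\bar{\bm\pi}[c]|\le|\epsilon|K\rho^2$. So Lemma \ref{lem:apriori} applies for every $R$, with $F$ and $H$ independent of $R$ and $\lambda$. By its part (iii), $\int_t^TH\dd s<\infty$ almost surely under every control.

Define $\Delta=\lambda\log\int_\A e^{q^0/\lambda}\dd a$ and $\hq=q^0-\Delta$. Then $(J^0,\hq)$ is a candidate pair with defect $\Delta\le\lambda\log|\A|$. The function $q^0$ is Lipschitz in $a$ with constant $\ell=C\jb x^K(1+\Gamma/u)\ge1$. Hence $q^0\ge-\lambda$ within distance $\lambda/\ell$ of its maximizer. By convexity, this part of $\A$ has volume at least $(\lambda/\ell)^m/C$. Lemma \ref{lem:apriori}(ii) gives $\log\ell\le CH$, and so
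\begin{equation}\label{eq:defect}
\Delta\ge-m\lambda\log\frac1\lambda-C\lambda H .
\end{equation}

If $\epsilon<0$, then $c\le\epsilon r\le C\rho^2$ for all actions. If $\epsilon>0$, then \eqref{eq:KL} and \eqref{eq:defect} give $\hpi[c]\le\epsilon(\bar r-\Delta)\le C(\rho^2+H)$. So Lemma \ref{lem:confine} applies to every relevant control, for all large $R_0$ and $R=e^CR_0$. It shows that $\dd\q=Z_T\dd\p$ is a probability measure and that $\q(\int_t^TH\dd s>CR_0^2)\le Ce^{-R_0^2}$. Hence there is $\kappa>0$, independent of $\lambda$, such that
\begin{equation}\label{eq:expH}
\E^\q\exp\Big\{\kappa\int_t^TH\,\dd s\Big\}\le C .
\end{equation}

For a control that follows $\hpi$, identity \eqref{eq:reward identity} and \eqref{eq:defect} give
\begin{align*}
J(t,x;\hpi)-J^0(t,x)&=\frac1\epsilon\log\E^\q\exp\Big\{\epsilon\int_t^T\Delta\,\dd s\Big\}\\
&\ge-m(T-t)\lambda\log\frac1\lambda+\frac1\epsilon\log\E^\q\exp\Big\{-\epsilon C\lambda\int_t^TH\,\dd s\Big\}.
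\end{align*}
If $|\epsilon|C\lambda\le\kappa$, then Jensen's inequality and \eqref{eq:expH} show that the last term is at least $-C'\lambda$, for either sign of $\epsilon$. Therefore
\begin{equation}\label{eq:lower}
J_\lambda^*(t,x)\ge J^0(t,x)-m(T-t)\lambda\log\frac1\lambda-C'\lambda .
\end{equation}

In the other direction, \eqref{eq:logZ} and $q^0\le0$ give, for every control and $s<T$,
\[
\int_t^s\pi_v[r]\dd v+J^0(s,X_s)\le J^0(t,x)+\frac1\epsilon\log Z_s .
\]
As in Lemma \ref{lem:reduction}, this implies $J_0^*(t,x)\le J^0(t,x)$. The entropy of a density on $\A$ is at most $\log|\A|$, so $J_\lambda^*\le J_0^*+\lambda(T-t)\log|\A|$. Combining these two bounds with \eqref{eq:lower} and letting $\lambda\downarrow0$ gives $J_0^*(t,x)=J^0(t,x)$. Both inequalities of the theorem follow. \qed

\end{document}
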